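# Previewing Local Optimization Runs on Analytic Functions with Fewer Evaluations Than One Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before paying for a local optimization run, a multistart method would like to know what value the run will reach and whether another run will end at the same place. We show that in high dimension both can be learned for less than the cost of one finite-difference gradient. We model a run by gradient flow over a fixed time and assume very accurate function values. If the objective is real analytic along the runs, with constants independent of the dimension $n$, then a batch, derivative-free algorithm estimates the final values of $N$ runs, and all distances between their endpoints, to any fixed accuracy with $O(Nn^{1-c}\log N)$ evaluations. Here $c>0$ depends on the accuracy, the time, and the constants. Among log-convex Denjoy–Carleman smoothness classes, such a saving is always available in the quasianalytic ones, while every other class contains problems needing $\Omega(Nn)$ evaluations. For quadratic wells of bounded condition number, we determine the exact exponent of $n$ for selecting a nearly deepest well, for all approximation ratios outside an explicit sequence of thresholds.

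## 1 Introduction

We study the search for several good local minimizers of

$$\underset{x\in\mathcal D}{\text{minimize}}\ f(x),\tag{1}$$

where $\mathcal D\subset\mathbb R^n$ is a box, only values of $f$ are available, and $w$ evaluations can be made concurrently. We are given candidate starting points $x_1,\dots,x_N$ and must decide which of them deserve a local optimization run.

**Why preview a run?** Larson and Wild [15] regard local runs as the main cost of a multistart method, and they judge a method by how soon it finds the $j$ best minima. An ideal method would start one run for each of these minima and no others. It would therefore need to know the value that each candidate leads to, and which candidates lead to the same point. Their algorithm uses proxies: it ranks candidates by their present values and discards those near a better evaluated point. We ask what the information itself costs. We call an estimate of the final values and of the distances between the endpoints a *preview*.

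**Why fewer than $n$ evaluations?** The customary unit of work in derivative-free optimization is $n+1$ evaluations, the price of one simplex gradient [18]. Locating a minimizer needs $\Omega(n)$ evaluations even for a spherical quadratic (see Section 4.1). It is natural to expect that the outcome of a run, which depends on every gradient along its path, costs at least as much. For analytic functions this expectation is false.

We prove three results. In all of them, a run is the gradient flow.

1. **Previews have sublinear cost** (Theorem 2). Suppose that $f$ is analytic, or more generally quasianalytic, along the runs up to a fixed time, with dimension-free constants, and that the candidates lie at bounded normalized distance from one another. Then a preview of fixed accuracy costs $O(n^{1-c}\log N)$ evaluations per candidate. No convexity or sparsity is needed, and every evaluation is made next to a candidate. If the runs approach separated minimizers within that time, we can then start exactly one run for each of the $j$ best of these, up to the accuracy in value (Corollary 1).

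2. **Quasianalyticity is the dividing line** (Theorem 3). In every other log-convex smoothness class, including each nonanalytic Gevrey class, there are constants for which choosing a nearly best candidate takes $\Omega(Nn)$ evaluations.

3. **For quadratic wells the exponent is exact** (Theorem 4). Suppose that each candidate lies in its own quadratic well with Hessian spectrum in $[1,\kappa]$, and put $\beta_q=\tanh^2(q\operatorname{artanh}\kappa^{-1/2})$. For $\beta_{q-1}<\beta<\beta_q$, choosing a run that achieves a fraction $\beta$ of the largest decrease takes $\Theta(Nn^{1-1/q})$ evaluations, up to a factor $\log N$.

The lower bounds hold for adaptive, randomized algorithms that see exact values. The results concern growth in $n$: for long runs or high accuracy, $c$ is small and the constants are large. The first result also needs evaluation errors that are polynomially small in $n$. Section 6 discusses these restrictions and a caveat about uniformly sampled candidates.

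Section 2 reviews earlier work and states our assumptions. Section 3 presents and analyzes the algorithm. Section 4 proves the linear lower bound, and Section 5 treats quadratic wells. Section 6 concludes.

## 2 Background

We describe related methods, fix notation, and recall a classical theorem.

### 2.1 Algorithms for choosing among starting points

Multilevel single linkage [19] starts a run from a sampled point that has no better sample within a shrinking radius. Larson and Wild [15] adapt it to batches and allow any previously evaluated point to be a candidate, and Jaiswal and Larson [11] treat noisy objectives. These analyses let the sample grow in a fixed dimension. Other approaches probe the segment between two points [20], or advance many runs and favor the promising ones [7]. Recent lower bounds for exact function values [12, 21] concern finding a near-minimizer rather than predicting a value.

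The closest earlier result is statistical. Extending work of Dicker [5], Kong and Valiant [14] estimate the optimal least-squares risk of a well-conditioned regression from about $n^{1-1/\log(1/\epsilon)}$ independent samples, too few to learn the regressor. They also prove a lower bound of that form for such samples. Our upper bound for quadratics transfers their idea, polynomial approximation combined with unbiased moment estimates, to function evaluations. The link between moments and $g^TH^{-1}g$ is classical [6]. Exponents of the form $1-1/q$ also arise in sampling algorithms for products of matrices [1, 4].

Random sketches have been applied to explicitly given tensor networks [9] and to Taylor expansions of stable computations [17]. The expansion of a flow in nested derivatives is standard [8]. To our knowledge, sublinear previews of nonconvex runs, the quasianalytic dichotomy, and the exact thresholds against adaptive evaluations are new.

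### 2.2 Notation

We normalize so that the unit cube has diameter one:

$$\langle u,v\rangle=u^Tv/n,\qquad \|v\|=\langle v,v\rangle^{1/2},\qquad G=n\nabla f.$$

Thus $G$ is the gradient for this inner product, and

$$\langle u,G^{(d)}(x)[v_1,\dots,v_d]\rangle=f^{(d+1)}(x)[u,v_1,\dots,v_d]$$

is symmetric in all $d+1$ vectors. The spectral norm of a matrix is $\|\cdot\|_{\rm op}$.

The *run* from $x_a$ is the solution $x_a(t)$ of $\dot x=-G(x)$ with $x_a(0)=x_a$. Its endpoint is $y_a=x_a(T)$.

A *weight sequence* satisfies $1=m_0\le m_1\le\cdots$ and $m_d^2\le m_{d-1}m_{d+1}$. Consequently $m_im_l\le m_{i+l}$. It is *quasianalytic* if

$$\sum_{d\ge0}\frac{m_d}{(d+1)m_{d+1}}=\infty.$$

The analytic case $m_d=1$ is quasianalytic. The Gevrey sequences $m_d=(d!)^s$, $s>0$, are not.

**Assumption 1.** *There are known constants $K\ge1$, $T>0$, $\mu\in(0,1]$, a known weight sequence, an open set $\Omega\subset\mathcal D$ on which $f$ is smooth, and a norm with $\|v\|\le\|v\|_*\le\|v\|_\infty$, such that:*

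*(A) $\|G^{(d)}(x)[v_1,\dots,v_d]\|_*\le K^{d+1}d!\,m_d\prod_i\|v_i\|_*$ for all $x\in\Omega$ and $d\ge0$;*

*(B) $\Omega$ contains $x_a(t)$ for $0\le t\le T$, and the cube $\{x:\|x-x_a\|_\infty\le\mu\}$, for every $a$;*

*(C) $\|x_a-x_b\|_*\le1$ for all $a,b$.*

The algorithm need not know $\Omega$ or $\|\cdot\|_*$. By Cauchy's estimates, (A) holds with $m_d=1$ and $K$ independent of $n$ in the following examples.

- In the maximum norm, it holds for averages $\frac1n\sum_i f_i(x_i,x_{i+1})$ whose terms are uniformly bounded and holomorphic on a fixed complex neighborhood of their domain. The averaged Rosenbrock and Rastrigin functions are of this kind.
- In the norm $\|\cdot\|$, it holds for mixtures $\sum_l c_l\exp(-\|x-z_l\|^2)$ with $\sum_l|c_l|\le1$.

Since $\Omega$ may be disconnected, $f$ may also be assembled from unrelated analytic wells.

### 2.3 Previous results on quasianalytic functions

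For a smooth $\varphi$ on $[0,T]$, write $\varphi_r(t)=\varphi^{(r)}(t)/r!$ and $\varphi_r=\varphi_r(0)$. Let $\mathcal K(L)$ be the set of such functions with $|\varphi_r(t)|\le L^{r+1}m_r$ for all $r\ge0$ and $t\in[0,T]$. The following is the Denjoy–Carleman theorem [10, Theorems 1.3.5 and 1.3.8].

**Theorem 1.** *If the weight sequence is quasianalytic, then a function in $\mathcal K(L)$ with $\varphi_r=0$ for all $r$ vanishes identically. Otherwise, for any $u_1<u_2$ there is a smooth $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,u_1]$ and to $0$ on $[u_2,\infty)$, with $|\chi^{(r)}|\le C^{r+1}r!\,m_r$ for some $C$ and all $r$.*

We need a standard consequence, whose proof we include.

**Lemma 1.** *For a quasianalytic sequence and $\eta\in(0,1/2]$, there are $P\ge1$ and $\alpha_0,\dots,\alpha_P\in\mathbb R$ such that*

$$\Big|\varphi(T)-\sum_{r=0}^P\alpha_r\varphi_r\Big|\le\eta\qquad\text{for all }\varphi\in\mathcal K(L).$$

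*If $m_d=1$, one can take $P\le C_0\log(1/\eta)$, with $C_0$ depending only on $L$ and $T$.*

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal K(L)$ is compact in $C^\infty[0,T]$. Hence there is a $P$ such that $\varphi_0=\dots=\varphi_P=0$ implies $|\varphi(T)|<\eta$. Otherwise a limit of counterexamples would contradict Theorem 1.

The vectors $(\varphi_0,\dots,\varphi_P,\varphi(T))$ form a compact, convex, symmetric set that excludes $(0,\dots,0,\eta)$. Strict separation gives $e_0,\dots,e_P,e$ with $\sum_re_r\varphi_r+e\varphi(T)<e\eta$ on $\mathcal K(L)$. Taking $\varphi=0$ shows that $e>0$. Set $\alpha_r=-e_r/e$ and use symmetry.

If $m_d=1$, each $\varphi$ extends holomorphically to the complex points at distance less than $1/(2L)$ from $[0,T]$, where it is bounded by $2L$. Map this region conformally onto the unit disk, fixing $0$, and let $\vartheta<1$ be the modulus of the image of $T$. If $\varphi_0=\dots=\varphi_P=0$, the Schwarz lemma gives $|\varphi(T)|\le2L\vartheta^{P+1}$. ∎

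## 3 A batch, derivative-free algorithm for previewing runs

Lemma 1 reduces a preview to finitely many Taylor coefficients at time zero. These are inner products of vectors built from derivatives of $f$ at the candidates. We cannot afford to compute even one of those vectors. Instead we construct unbiased estimates whose errors are large in norm but spread over all $n$ directions, so that they nearly cancel in inner products.

### 3.1 Taylor coefficients of a run

Let $c_p=x^{(p)}(0)/p!$ for the run from $x$. Comparing coefficients in $\dot x=-G(x)$ gives

$$c_p=-\frac1p\sum_{d\ge0}\frac1{d!}\sum_{p_1+\dots+p_d=p-1}G^{(d)}(x)[c_{p_1},\dots,c_{p_d}].\tag{2}$$

Here all $p_i\ge1$, and $d=0$ contributes only when $p=1$. We write $c_p^a$ for the coefficients of the run from $x_a$.

The quantities to be previewed are

$$\varphi^a(t)=f(x_a(t))-f(x_a),\qquad \psi^{ab}(t)=\|x_a(t)-x_b(t)\|^2.$$

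We have $\varphi^a_0=0$ and $\dot\varphi^a=-\|\dot x_a\|^2$. With $c_0^a=x_a$, it follows that

$$\varphi^a_r=-\frac1r\sum_{\substack{p+p'=r+1\\p,p'\ge1}}pp'\langle c^a_p,c^a_{p'}\rangle\quad(r\ge1),\qquad
\psi^{ab}_r=\sum_{\substack{p+p'=r\\p,p'\ge0}}\langle c^a_p-c^b_p,\,c^a_{p'}-c^b_{p'}\rangle.\tag{3}$$

Define positive numbers $\gamma_p$ by

$$p\gamma_p=\sum_{d\ge0}K^{d+1}\sum_{p_1+\dots+p_d=p-1}\gamma_{p_1}\cdots\gamma_{p_d}.\tag{4}$$

Their generating function solves $\gamma'=K/(1-K\gamma)$ with $\gamma(0)=0$, so it equals $(1-\sqrt{1-2K^2t})/K$. Hence $\gamma_p\le(2K^2)^p$.

The next lemma is a dimension-free form of the classical regularity theorem for differential equations [13].

**Lemma 2.** *Under Assumption 1, all $\varphi^a$ and $\psi^{ab}$ belong to $\mathcal K(L)$ for some $L$ depending only on $K$ and $T$.*

*Proof.* If $p_1+\dots+p_d=p-1$, then

$$m_d\prod_im_{p_i-1}\le m_{p-1}.\tag{5}$$

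Induction using (2), (4), and (5) gives $\|c_p\|_*\le\gamma_pm_{p-1}$ for $p\ge1$. This bound and the identities (3) hold equally for expansions about any $t\in[0,T]$.

Since $\|\dot x_a\|\le K$, we have $|\varphi^a(t)|\le K^2T$ and $\|x_a(t)-x_b(t)\|\le1+2KT$. Therefore

$$|\varphi^a_r(t)|\le r^2(2K^2)^{r+1}m_r\quad(r\ge1),\qquad|\psi^{ab}_r(t)|\le(r+1)(2+2KT)^2(2K^2)^rm_r.$$

Both are at most $L^{r+1}m_r$ for a suitable $L$. ∎

### 3.2 The algorithm

A *sign vector* is a uniformly random element of $\{-1,1\}^n$. We approximate $f^{(d+1)}(x)[u_0,\dots,u_d]$ by

$$\Delta_hf(x)[u_0,\dots,u_d]=h^{-d-1}\sum_{J\subset\{0,\dots,d\}}(-1)^{d+1-|J|}f\Big(x+h\sum_{i\in J}u_i\Big).$$

This costs $2^{d+1}$ evaluations, whatever the dimension. The parameters $h$, $M_1$, and $M_2$ below are fixed in the proof of Theorem 2.

> **Algorithm 1:** Batch algorithm for previewing $N$ runs
>
> 1. Take $P$ and $\alpha_r$ from Lemma 1, with $\eta=\epsilon^2/3$ and $L$ from Lemma 2. Set $k=\lceil n^{1-1/(P+1)}\rceil$.
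> 2. In each of $M_1M_2$ independent repetitions:
>    - For every $a$ and $1\le p\le P$, obtain $Y_p^a$ and $\tilde Y_p^a$ from independent calls to coefficient$(x_a,p)$. Set $Y_0^a=\tilde Y_0^a=x_a$.
>    - Form $\hat\varphi_r^a$ and $\hat\psi_r^{ab}$ from (3), using $Y$ in the first argument of each inner product and $\tilde Y$ in the second. Set $\hat\varphi_0^a=0$.
>    - Record $\sum_{r\le P}\alpha_r\hat\varphi^a_r$ and $\sum_{r\le P}\alpha_r\hat\psi_r^{ab}$.
> 3. For each recorded quantity, average over $M_2$ groups of $M_1$ repetitions and take the median of the averages. Call the results $\Phi_a$ and $\Psi_{ab}$.
> 4. Return $v_a=f(x_a)+\Phi_a$ and $d_{ab}=\sqrt{\max\{\Psi_{ab},0\}}$.

> **Algorithm 2:** coefficient$(x,p)$
>
> 1. Set $Y=0$.
> 2. For each $d\ge0$ and each tuple of positive integers $(p_1,\dots,p_d)$ with sum $p-1$:
>    - Obtain $Y_i=$ coefficient$(x,p_i)$, $i=1,\dots,d$, from independent calls.
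>    - Draw fresh sign vectors $\xi_1,\dots,\xi_k$ and set $Z=\frac nk\sum_{l=1}^k\Delta_hf(x)[\xi_l,Y_1,\dots,Y_d]\,\xi_l$.
>    - Subtract $Z/(p\,d!)$ from $Y$.
> 3. Return $Y$.

The distances need no evaluations beyond those made for the individual candidates.

### 3.3 Analysis

For a random vector $Y$, define

$$S(Y)=\big(\|\mathbb EY\|_*^2+\|\operatorname{Cov}Y\|_{\rm op}\big)^{1/2}.$$

This is a norm, because $\|\operatorname{Cov}Y\|_{\rm op}^{1/2}$ is a supremum of standard deviations of linear functionals. The next lemma shows that derivatives of every order respect $S$ with no loss in the dimension. Put $\rho=1+2n/k$.

**Lemma 3.** *Let $B$ be a $d$-linear map with values in $\mathbb R^n$. Suppose that $u^TB[v_1,\dots,v_d]$ is symmetric in all $d+1$ vectors and that $\|B[v_1,\dots,v_d]\|_*\le\Lambda\prod_i\|v_i\|_*$. Let the random vectors $Y_1,\dots,Y_d$ and the sign vectors $\xi_1,\dots,\xi_k$ be independent, and set*

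$$V=B[Y_1,\dots,Y_d],\qquad Z=\frac1k\sum_{l=1}^k(\xi_l^TV)\xi_l.$$

*Then*

$$\mathbb EZ=B[\mathbb EY_1,\dots,\mathbb EY_d],\qquad S(Z)\le\rho^{1/2}\Lambda\prod_iS(Y_i).\tag{6}$$

*Moreover, any independent $Y,\tilde Y$ satisfy*

$$\operatorname{Var}\langle Y,\tilde Y\rangle\le S(Y)^2S(\tilde Y)^2/n.\tag{7}$$

*Proof.* The formula for the mean follows from independence and $\mathbb E\xi\xi^T=I$. We next show that

$$S(V)^2\le\Lambda^2\prod_iS(Y_i)^2,\qquad\mathbb E\|V\|^2\le\Lambda^2\prod_iS(Y_i)^2.\tag{8}$$

Let $\bar Y_i=\mathbb EY_i$ and $\sigma_i^2=\|\operatorname{Cov}Y_i\|_{\rm op}$. The second moment of a multilinear form in $Y_1,\dots,Y_d$ is a quadratic form with matrix $\bigotimes_i\mathbb EY_iY_i^T$. Kronecker products preserve the order of positive semidefinite matrices. Thus replacing $Y_i$ by $\bar Y_i+\sigma_i\zeta_i$, with independent sign vectors $\zeta_i$, preserves $\mathbb EV$ and every $S(Y_i)$, and can only increase the left sides of (8). We make this replacement.

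Expand $V=\sum_{J\subset\{1,\dots,d\}}V_J$, where $V_J$ uses $\sigma_i\zeta_i$ for $i\in J$ and $\bar Y_i$ otherwise. The terms are uncorrelated, and $V_\emptyset=\mathbb EV$. Since $\|\zeta_i\|_*\le1$,

$$\|V_J\|_*\le\Lambda_J:=\Lambda\prod_{i\in J}\sigma_i\prod_{i\notin J}\|\bar Y_i\|_*,\qquad\sum_J\Lambda_J^2=\Lambda^2\prod_iS(Y_i)^2.$$

This proves the second bound in (8).

For $J\ne\emptyset$, choose $i\in J$ and write $V_J=A\zeta_i$. The matrix $A$ is symmetric and independent of $\zeta_i$, and its operator norm for $\|\cdot\|_*$ is at most $\Lambda_J$. That norm bounds its eigenvalues, so $\operatorname{Cov}V_J=\mathbb EA^2\preceq\Lambda_J^2I$. Summing over $J$ proves the first bound in (8).

For a fixed vector $v$,

$$\operatorname{Cov}\big((\xi^Tv)\xi\big)=(v^Tv)I+vv^T-2\operatorname{diag}(v_i^2)\preceq2n\|v\|^2I.$$

Hence $\operatorname{Cov}Z\preceq\operatorname{Cov}V+(2n/k)\,\mathbb E\|V\|^2I$, and (6) follows from (8).

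Finally, let $Y,\tilde Y$ have means $c,\tilde c$ and covariances $\Sigma,\tilde\Sigma$. Then

$$n^2\operatorname{Var}\langle Y,\tilde Y\rangle=\tilde c^T\Sigma\tilde c+c^T\tilde\Sigma c+\operatorname{tr}\Sigma\tilde\Sigma\le nS(Y)^2S(\tilde Y)^2.\qquad∎$$

Each sketch thus multiplies the variance bound by $\rho$, and the final inner product divides it by $n$. This is why $k$ can be smaller than $n$.

**Theorem 2.** *Let Assumption 1 hold with a quasianalytic sequence, and let $N\ge2$ and $\epsilon,\delta\in(0,1/2]$. There are $P$ and $C$, depending only on the sequence and on $K,T,\epsilon$, such that Algorithm 1 uses at most*

$$E=CNn^{1-1/(P+1)}\log(N/\delta)$$

*evaluations, in at most $E/w+P$ batches, and with probability at least $1-\delta$ returns estimates satisfying*

$$|v_a-f(y_a)|\le\epsilon,\qquad\big|d_{ab}-\|y_a-y_b\|\big|\le\epsilon\qquad\text{for all }a\ne b.\tag{9}$$

*Every evaluation is within $\mu$ of a candidate in the maximum norm. The conclusion persists if each evaluation has an error of at most $(\mu/(2n)^C)^{P+1}$. If $m_d=1$, then $P=O(\log(1/\epsilon))$ for fixed $K$ and $T$.*

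*Proof.* Constants $C_1,C_2,\dots$ below depend only on the sequence and on $K,T,\epsilon$.

*Exact derivatives.* First replace each difference quotient by the derivative it approximates. Then $Z$ in Algorithm 2 is the vector of Lemma 3 with $B=G^{(d)}(x)$. Induction using (2), (4), (5), and (6) gives

$$\mathbb EY_p^a=c_p^a,\qquad S(Y_p^a)\le\rho^{p/2}\gamma_pm_{p-1}\qquad(p\ge1).$$

Also $S(x_a-x_b)\le1$ by Assumption 1(C).

It follows that $\hat\varphi_r^a$ and $\hat\psi_r^{ab}$ are unbiased. Every inner product used has $p+p'\le P+1$, and $\rho\le3n^{1/(P+1)}$. By (7) and the triangle inequality for standard deviations, each recorded quantity has variance at most

$$C_1\rho^{P+1}/n\le3^{P+1}C_1=:C_2.$$

Take $M_1=\lceil4C_2/\eta^2\rceil$ and $M_2=\lceil8\log(N^2/\delta)\rceil$. By Chebyshev's inequality, a group average is within $\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-M_2/8}\le\delta/N^2$. There are at most $N^2$ quantities. By Lemmas 1 and 2, with probability at least $1-\delta$ all of them are within $2\eta$ of the corresponding $\varphi^a(T)$ or $\psi^{ab}(T)$.

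*Finite differences.* Run the actual algorithm with the same sign vectors. Assumption 1(A) gives

$$|f^{(d+1)}(x)[u_0,\dots,u_d]|\le K^{d+1}d!\,m_d\prod_i\|u_i\|_\infty\qquad(x\in\Omega).\tag{10}$$

By induction, the exact vectors satisfy $\|Y_p^a\|_\infty\le C_3n^p$ for $1\le p\le P$ and every choice of signs.

The difference quotient is the average of $f^{(d+1)}(x+h\sum_it_iu_i)[u_0,\dots,u_d]$ over $t\in[0,1]^{d+1}$. Suppose that $d<P$, that all directions have maximum norm at most $U\ge1$, and that $PhU\le\mu$. By (10) at order $d+2$, the quotient then differs from the derivative at $x$ by at most $C_4hU^{P+1}$. Evaluation errors of size $h^{P+1}$ add at most $2^Ph$. Perturbing each direction by at most $e$ in the maximum norm, within the same bound $U$, changes the derivative by at most $C_5U^Pe$.

Take $U=C_3n^P+1$. Induction over the at most $P$ levels of the recursion shows that the actual and exact vectors differ by at most $h(2n)^{C_6}$, provided that this number is at most one and $PhU\le\mu$. The recorded quantities, their averages, and their medians therefore change by at most $h(2n)^{C_7}$. Choose $h=\mu/(2n)^C$ with $C$ large. Then both provisos hold, and the additional error, including that in $f(x_a)$, is at most $\eta$.

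The total error is at most $3\eta=\epsilon^2$. Taking square roots for the distances gives (9).

*Cost.* A call with $p\le P$ makes $O(k)$ evaluations, with a constant depending on $P$, and has recursion depth at most $P$. Calls at the same level are independent. All evaluations can therefore be arranged in $P$ rounds, each divided into batches of size $w$. The bound on $P$ in the analytic case comes from Lemma 1. ∎

A preview permits the ideal allocation of runs described in Section 1. Scan the candidates in increasing order of $v_a$. Accept $x_a$ if $d_{ab}>3\epsilon$ for every previously accepted $x_b$, and stop after $j$ acceptances.

**Corollary 1.** *In the setting of Theorem 2, suppose that each run converges to a local minimizer $x_a^*$, with $\|y_a-x_a^*\|\le\epsilon$ and $|f(y_a)-f(x_a^*)|\le\epsilon$. Suppose that there are $m$ distinct points among the $x_a^*$, pairwise more than $6\epsilon$ apart, with values $f^*_{(1)}\le\dots\le f^*_{(m)}$. Then, with probability at least $1-\delta$, the scan accepts $\min\{j,m\}$ candidates. Their runs converge to distinct minimizers, and the $i$th of these has value at most $f^*_{(i)}+4\epsilon$.*

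*Proof.* Assume (9). Then $d_{ab}\le3\epsilon$ exactly when $x_a^*=x_b^*$. So, until it stops, the scan accepts precisely the first candidate leading to each minimizer.

Also $|v_a-f(x_a^*)|\le2\epsilon$. At least $i$ distinct minimizers have a candidate with $v_a\le f^*_{(i)}+2\epsilon$, so the $i$th accepted candidate satisfies this inequality. Its minimizer has value at most $f^*_{(i)}+4\epsilon$. ∎

## 4 Limits on performance

Our lower bounds apply to any randomized, adaptive algorithm with exact function values and a worst-case evaluation budget. Throughout, $\mathcal E_k$ denotes the span of the first $k$ coordinate vectors.

### 4.1 Two reductions

The first reduction removes adaptivity. Arguments of this type are familiar from matrix-vector lower bounds [3].

**Lemma 4.** *Let $F$ be a random function on $\mathbb R^n$ whose law is invariant under orthogonal maps. For a deterministic algorithm making $k\le n$ evaluations, there is a random orthogonal $Q$ such that $F\circ Q$ has the law of $F$ and all evaluated points lie in $Q\mathcal E_k$. The algorithm's transcript is a fixed function of the restriction of $F\circ Q$ to $\mathcal E_k$.*

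*Proof.* Start with $Q_0=I$. Suppose that $F\circ Q_t$ has the law of $F$, that the first $t$ points lie in $Q_t\mathcal E_t$, and that $Q_t$ and the transcript so far are determined by $(F\circ Q_t)|_{\mathcal E_t}$. This restriction also determines the next point $x$.

Choose, as a function of the restriction, an orthogonal map $R$ that fixes $\mathcal E_t$ pointwise and satisfies $Q_t^{-1}x\in R\mathcal E_{t+1}$. Conditional on the restriction, the law of $F\circ Q_t$ is invariant under every orthogonal map fixing $\mathcal E_t$ pointwise. Thus $Q_{t+1}=Q_tR$ continues the induction. ∎

For example, let $z$ be uniform on the sphere $\|z\|=1/10$. The squared norm of its projection on $\mathcal E_k$ has mean $k/(100n)$, so Markov's inequality gives

$$\mathbb P\big[\operatorname{dist}(z,\mathcal E_k)<1/20\big]\le4k/(3n).\tag{11}$$

Counting the output as a final evaluation, we see that locating the minimizer of $\|x-z\|^2$ to within $1/20$, with constant probability, takes $\Omega(n)$ evaluations.

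The second reduction passes from one well to $N$ wells. Call two laws $\mathcal P_0,\mathcal P_1$ on functions *$k$-indistinguishable* if, for every algorithm making at most $k$ evaluations, the transcripts have total variation distance at most $1/10$.

**Lemma 5.** *Let $\mathcal P_0,\mathcal P_1$ be $k$-indistinguishable and let $N\ge2$. Choose $a^*$ uniformly from $\{1,\dots,N\}$. Independently draw $F_{a^*}$ from $\mathcal P_1$ and the other $F_a$ from $\mathcal P_0$. An algorithm making at most $N(k+1)/20$ evaluations of these functions in total outputs $a^*$ with probability less than $2/3$.*

*Proof.* Let $\mathcal A_a$ be the event that the algorithm outputs $a$ or requests more than $k$ values of $F_a$. This event can be decided with $k$ evaluations of $F_a$, treating the other functions as internal randomness. Its probability given $a^*=a$ therefore exceeds its probability when all functions come from $\mathcal P_0$ by at most $1/10$.

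In the latter experiment at most $1+N/20$ of the events $\mathcal A_a$ occur. Averaging over $a$ bounds the success probability by $1/N+1/20+1/10<2/3$. ∎

### 4.2 Functions that are not quasianalytic

**Theorem 3.** *For every weight sequence that is not quasianalytic, there is a $K$ with the following property. Let $n\ge2$ and $2\le N\le e^{n/8}$. Suppose that, on every problem satisfying Assumption 1 with this $K$, $T=2$, and $\mu=1$, an algorithm returns with probability at least $2/3$ an index $a$ such that*

$$f(y_a)\le\min_bf(y_b)+1/2500.$$

*Then it needs at least $Nn/400$ evaluations in the worst case.*

*Proof.* A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of $\{0,1\}^n$. Greedy selection therefore gives $N$ candidates in $\{0,1\}^n$ with $1/2\le\|x_a-x_b\|\le1$. Take $\mathcal D=[-\sqrt n,1+\sqrt n]^n$, let $\Omega$ be its interior, and let $\|\cdot\|_*=\|\cdot\|$.

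Let $\chi_1$ and $\chi_2$ be the cutoffs of Theorem 1 for $(u_1,u_2)=(1/100,1/49)$ and $(1/900,1/400)$, respectively. Put $\Theta_i(u)=-\frac12\int_u^\infty\chi_i$. With $z$ uniform on $\|z\|=1/10$, let $\mathcal P_0$ and $\mathcal P_1$ be the laws of

$$x\mapsto\Theta_1(\|x-z\|^2)\qquad\text{and}\qquad x\mapsto(\Theta_1+\Theta_2)(\|x-z\|^2).$$

The two functions agree on $\mathcal E_k$ unless $\operatorname{dist}(z,\mathcal E_k)<1/20$. By Lemma 4 and (11), the laws are $\lfloor n/20\rfloor$-indistinguishable.

Draw the $F_a$ as in Lemma 5 and set $f(x)=\sum_aF_a(x-x_a)$. The summands are supported in the disjoint open balls of radius $1/4$ about the candidates. Each evaluation of $f$ can thus be answered with at most one evaluation of some $F_a$.

We check Assumption 1(A). Near any point, $G$ is a sum of at most two terms $\chi_i(\|y\|^2)y$, where $y$ is the displacement from the center of a well and $\|y\|\le1$. For $\|v\|\le1$, the Taylor coefficient of $t^d$ in $\chi_i(\|y+tv\|^2)(y+tv)$ has norm at most $m_d$ times the coefficient of $t^d$ in

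$$\frac{C(1+t)}{1-C(2t+t^2)}.$$

This coefficient grows at most geometrically in $d$. Polarization costs a further factor $e^d$, so (A) holds with $K$ independent of $n$ and $N$.

Each run moves straight toward the center of its well, so (B) holds. In an ordinary well the squared distance to the center at time $2$ is $u=e^{-4}/100$. In the special well it is at most $u$. Since $\Theta_1$ and $\Theta_2$ are nondecreasing, the special run ends lower by at least

$$-\Theta_2(u)\ge\tfrac12(1/900-u)>1/2500.$$

A successful algorithm must output $a^*$, and Lemma 5 applies. ∎

A preview of accuracy $1/5000$ would solve this selection problem. Theorems 2 and 3 therefore show that previews of sublinear cost exist for all $K,T,\epsilon$ if and only if the weight sequence is quasianalytic.

## 5 Quadratic wells

We now determine the exact exponent for the basic model of a nondegenerate minimum.

**Assumption 2.** *The unit balls about the candidates are disjoint and lie in $\mathcal D$. For $\|x\|\le1$,*

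$$f(x_a+x)=f(x_a)+\langle g_a,x\rangle+\tfrac12\langle x,H_ax\rangle,\qquad I\preceq H_a\preceq\kappa I,\qquad\|g_a\|<1,$$

*where $\kappa>1$ is known and $g_a,H_a$ are unknown.*

The run from $x_a$ stays in its ball and, in the limit, decreases $f$ by $\Delta_a=\frac12\langle g_a,H_a^{-1}g_a\rangle$. The *$\beta$-selection problem* is to return, with probability at least $2/3$, an index with $\Delta_a\ge\beta\max_b\Delta_b$.

Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, and define

$$\epsilon_q=1\Big/\mathsf T_q\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad\beta_q=\frac{1-\epsilon_q}{1+\epsilon_q}=\tanh^2\big(q\operatorname{artanh}\kappa^{-1/2}\big).$$

The numbers $\beta_q$ increase from $\beta_0=0$ to $1$.

**Theorem 4.** *Let $q\ge1$ and $\beta_{q-1}<\beta<\beta_q$. There are $c,C,n_0>0$, depending only on $\kappa$ and $\beta$, such that the following hold under Assumption 2 for all $N\ge2$ and $n\ge n_0$.*

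*(a) The $\beta$-selection problem can be solved with $CNn^{1-1/q}\log N$ evaluations.*

*(b) Every algorithm solving it needs at least $cNn^{1-1/q}$ evaluations in the worst case, even if all $f(x_a)$ are equal.*

Table 1: Evaluations per candidate for $\kappa=4$, up to constants and a factor $\log N$.

| Range of $\beta$ | $(0,\frac14)$ | $(\frac14,\frac{16}{25})$ | $(\frac{16}{25},\frac{169}{196})$ | $(\frac{169}{196},\frac{1600}{1681})$ |
|---|---|---|---|---|
| Evaluations | $1$ | $n^{1/2}$ | $n^{2/3}$ | $n^{3/4}$ |

### 5.1 The upper bound

*Proof of Theorem 4(a).* Fix a well and drop its index. The scaled Chebyshev polynomial gives a polynomial $\pi$ of degree $q-1$ with $|1-\lambda\pi(\lambda)|\le\epsilon_q$ on $[1,\kappa]$. Hence $\frac12\langle g,\pi(H)g\rangle$ is within $\epsilon_q\Delta$ of $\Delta$.

Central and mixed differences, with steps small enough to stay in the ball, compute $\langle g,v\rangle$ and $\langle u,Hv\rangle$ exactly from at most four evaluations. Take $k=\lceil n^{1-1/q}\rceil$. Using fresh sign vectors at each step, form

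$$Y_0=\frac1k\sum_{l=1}^k(\xi_l^Tg)\xi_l,\qquad Y_r=\frac1k\sum_{l=1}^k(\xi_l^THY_{r-1})\xi_l\quad(1\le r<q),$$

and compute each $\langle g,Y_r\rangle$. This costs $O(qk)$ evaluations.

By Lemma 3 with $\|\cdot\|_*=\|\cdot\|$, the number $\langle g,Y_r\rangle$ has mean $\langle g,H^rg\rangle$ and variance at most

$$\kappa^{2r}\|g\|^4\rho^{r+1}/n\le3^q\kappa^{2r}\|g\|^4.$$

Since $\Delta\ge\|g\|^2/(2\kappa)$, we obtain an unbiased estimate of $\frac12\langle g,\pi(H)g\rangle$ with variance $O(\Delta^2)$.

Choose $\eta>0$ with $(1-\epsilon_q-\eta)/(1+\epsilon_q+\eta)\ge\beta$. A median of means over $O(\log N)$ repetitions estimates $\Delta$ to relative error $\epsilon_q+\eta$, with failure probability at most $1/(3N)$. Return the index with the largest estimate. ∎

### 5.2 The lower bound

We use the method of matching moments [16]. The Hessian has a few hidden eigenvectors, and the gradient is distributed among them in one of two ways. The main step shows that, given the Hessian on a small subspace, the hidden vectors are nearly Gaussian with covariances that depend holomorphically on their eigenvalues.

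*Proof of Theorem 4(b).* We construct two laws on quadratics $F(x)=\langle g,x\rangle+\frac12\langle x,Hx\rangle$ satisfying the bounds of Assumption 2. Every decrease under $\mathcal P_0$ will be less than $\beta$ times every decrease under $\mathcal P_1$.

Place the candidates at distance at least $5$ apart, in a box containing the balls of radius $2$ about them. Multiply each $F_a(x-x_a)$ by a fixed cutoff that equals one on the unit ball about $x_a$ and is supported in the ball of radius $2$, and let $f$ be the sum. By Lemma 5, it suffices to make the laws $k$-indistinguishable with $k+1=\Omega(n^{1-1/q})$.

For $q=1$, take $k=0$ and $H=I$, with $g=0$ under $\mathcal P_0$ and a fixed $g\ne0$ under $\mathcal P_1$. From now on let $r=q-1\ge1$.

*Step 1: matching moments.* Fix a small $\tau>0$. Let $R$ be the Chebyshev polynomial of degree $r$ for the interval $[1+3\tau,\kappa-3\tau]$, scaled so that $R(0)=1$. At its extremal points $\lambda_0<\dots<\lambda_r$ we have $R(\lambda_i)=(-1)^i\epsilon'$, where $\epsilon'\to\epsilon_r$ as $\tau\to0$.

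The divided-difference weights $1/\prod_{l\ne i}(\lambda_i-\lambda_l)$ alternate in sign and annihilate polynomials of degree less than $r$. Normalizing their absolute values gives probability vectors $\omega^+$, supported on even indices, and $\omega^-$, supported on odd indices, with

$$\sum_i\omega_i^+\lambda_i^p=\sum_i\omega_i^-\lambda_i^p\qquad(0\le p<r).\tag{12}$$

Put $\mathcal I_\pm=\sum_i\omega_i^\pm/\lambda_i$. Applying (12) to the polynomial $(1-R(\lambda))/\lambda$ gives $\mathcal I_+(1-\epsilon')=\mathcal I_-(1+\epsilon')$. Since $\beta_r<\beta$, we can fix $\tau$ so that

$$\frac{\mathcal I_-}{1-3\tau}<\beta\,\frac{\mathcal I_+}{1+3\tau}.\tag{13}$$

*Step 2: the two laws.* Let $z_0,\dots,z_r$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $W$ be an independent symmetric matrix with density proportional to $\exp(-n\operatorname{tr}W^2/4)$. Put $\theta_i=(\lambda_i-1-3\tau)/\tau\ge0$ and

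$$H=(1+3\tau)I+\tau\Big(W+\frac1n\sum_i\theta_iz_iz_i^T\Big),\qquad g^\pm=\frac12\sum_i\sqrt{\omega_i^\pm}\,z_i.$$

Both resulting laws are orthogonally invariant.

As $n\to\infty$, in probability, $\langle z_i,z_l\rangle\to\delta_{il}$ and $\|W\|_{\rm op}\to2$ [2, Chapter 2]. Thus $H_0=H-\tau W$ has spectrum in $[1+3\tau,\kappa-3\tau+o(1)]$, and $\langle g^\pm,H_0^{-1}g^\pm\rangle\to\mathcal I_\pm/4$. On the event $\|W\|_{\rm op}\le5/2$ we have $(1-\frac52\tau)H_0\preceq H\preceq(1+\frac52\tau)H_0$. Hence, with probability tending to one,

$$I\preceq H\preceq\kappa I,\qquad\|g^\pm\|<1,\qquad\frac{\mathcal I_\pm}{8(1+3\tau)}\le\Delta\le\frac{\mathcal I_\pm}{8(1-3\tau)}.$$

Let $\mathcal P_1$ and $\mathcal P_0$ be the plus and minus laws conditioned on these events. By (13), their decreases are separated as required. Conditioning changes each law by $o(1)$ in total variation, so we may compare the unconditioned laws.

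Set $k=\lfloor c_1n^{1-1/q}\rfloor$ and $s=\sqrt{k/n}$, with a small constant $c_1$. Then $k\to\infty$ and $s\to0$. Let $\zeta_i\in\mathbb R^k$ consist of the first $k$ entries of $z_i$, and let $W_k$ be the leading $k\times k$ block of $W$. By Lemma 4, it suffices to compare the laws of $(A,b^+)$ and $(A,b^-)$, where

$$A=W_k+\frac1n\sum_i\theta_i\zeta_i\zeta_i^T,\qquad b^\pm=\sum_i\sqrt{\omega_i^\pm}\,\zeta_i.$$

The law of $A$ is the same in both cases. With probability tending to one, $\|A\|_{\rm op}\le4s$, because the first term has norm $(2+o(1))s$ and the second has norm $O(s^2)$. Fix such an $A$.

*Step 3: a holomorphic covariance.* Let $\theta$ be complex with $|\theta|\le1/(16s)$, and consider the map

$$t\mapsto\operatorname{tr}\big(I-\theta A+(\theta^2t/n)I\big)^{-1}$$

on the disk $|t|\le2k$. The matrix being inverted is within $1/2$ of $I$, so its inverse has norm at most $2$. The map therefore sends the disk into itself, and its derivative has modulus at most $4k|\theta|^2/n\le1/64$.

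Iteration from $t=k$ converges uniformly to a fixed point $t(\theta)$, which is holomorphic in $\theta$ and real for real $\theta$. Define

$$\Sigma(\theta)=\big(I-\theta A+(\theta^2t(\theta)/n)I\big)^{-1}.$$

Then $\operatorname{tr}\Sigma(\theta)=t(\theta)$ and $\|\Sigma(\theta)\|_{\rm op}\le2$. For real $\theta$, we also have $\Sigma(\theta)\succeq\frac23I$. For large $n$, every $\theta_i$ is at most $1/(32s)$.

*Step 4: the conditional law is nearly Gaussian.* Given $A$, the density of $\zeta=(\zeta_0,\dots,\zeta_r)$ is proportional to

$$\exp\Big(-\frac12\sum_i\zeta_i^T(I-\theta_iA)\zeta_i-\frac1{4n}\sum_{i,l}\theta_i\theta_l(\zeta_i^T\zeta_l)^2\Big).$$

Put $t_i=t(\theta_i)$ and substitute

$$(\zeta_i^T\zeta_i)^2=(\zeta_i^T\zeta_i-t_i)^2+2t_i\zeta_i^T\zeta_i-t_i^2.$$

The conditional law is then proportional to $e^{-U}\Gamma$, where

$$\Gamma=\bigotimes_i\mathcal N\big(0,\Sigma(\theta_i)\big),\qquad U(\zeta)=\frac1{4n}\sum_{i,l}\theta_i\theta_l\big(\zeta_i^T\zeta_l-t_i\delta_{il}\big)^2\ge0.$$

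Under $\Gamma$, the variable $\zeta_i^T\zeta_i$ has mean exactly $t_i$ and variance at most $8k$. For $i\ne l$, $\mathbb E(\zeta_i^T\zeta_l)^2\le4k$. Thus $\mathbb E_\Gamma U=O(k/n)$.

Both $\Gamma$ and the conditional law dominate the measure $e^{-U}\Gamma$. Their total variation distance is therefore at most

$$1-\mathbb E_\Gamma e^{-U}\le\mathbb E_\Gamma U=o(1),$$

uniformly over the matrices $A$ under consideration.

*Step 5: comparing the Gaussians.* Under $\Gamma$, the vector $b^\pm$ is centered Gaussian with covariance

$$\Sigma_\pm=\sum_i\omega_i^\pm\Sigma(\theta_i)\succeq\tfrac23I.$$

By Cauchy's estimates, the coefficient of $\theta^p$ in $\Sigma(\theta)$ has norm at most $2(16s)^p$. Since $\theta_i$ is an affine function of $\lambda_i$, equation (12) cancels all terms with $p<r$ in $\Sigma_+-\Sigma_-$. Hence $\|\Sigma_+-\Sigma_-\|_{\rm op}=O(s^r)$.

The Kullback–Leibler divergence between the two Gaussians is therefore

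$$O(ks^{2r})=O(k^q/n^{q-1})=O(c_1^q),$$

with constants depending only on $\kappa$ and $\beta$. By Pinsker's inequality and Steps 2 and 4, the transcripts under $\mathcal P_0$ and $\mathcal P_1$ have total variation distance $O(c_1^{q/2})+o(1)$. This is at most $1/10$ when $c_1$ is small and $n$ is large. ∎

For $N=2$, a rescaling makes these instances satisfy Assumption 1 with $m_d=1$. The exponent in Theorem 2 therefore cannot be bounded away from one uniformly in $\epsilon$ and $T$, even for analytic functions.

## 6 Conclusion

For objectives that are analytic along the runs with dimension-free constants, the two decisions of a multistart method, which candidates are redundant and which are promising, can be made at a cost per candidate that is sublinear in the dimension. The evaluations fall into a bounded number of parallel rounds. The saving extends to all quasianalytic weight sequences and to no others, and for quadratic wells its exponent changes exactly at the thresholds $\beta_q$.

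These are complexity results, and we have not tested the algorithm numerically. It uses high-order differences and so needs very accurate function values. It previews gradient flow for a fixed time, and it says nothing about a run that is still near a saddle point when that time ends. The cases $q\le3$ of Theorem 4 seem the most likely to be useful in practice.

The choice of candidates also matters. If Assumption 1 holds along the runs from every point of the unit cube, then the final value is a Lipschitz function of the start, and its variance under uniform sampling is $O(1/n)$. Uniform samples then all reach nearly the same value by time $T$. Ranking is informative when the objective is assembled from separate wells, or when the candidates come from elsewhere, such as earlier designs or the history of evaluated points used in [15].

Several questions remain. We do not know the best dependence of the exponent on $T$ for general analytic functions, or the complexity at the thresholds $\beta=\beta_q$. It would also be valuable to preview trust-region methods directly and to determine how much evaluation noise a sublinear preview can tolerate.

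## References

[1] Aaronson, S., Ambainis, A.: Forrelation: A problem that optimally separates quantum from classical computing. *SIAM Journal on Computing* **47**(3) (2018)

[2] Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press (2010)

[3] Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Conference on Learning Theory (2020)

[4] Bravyi, S., Gosset, D., Grier, D., Schaeffer, L.: Classical algorithms for Forrelation. arXiv:2102.06963 (2021)

[5] Dicker, L.H.: Variance estimation in high-dimensional linear models. *Biometrika* **101**(2) (2014)

[6] Golub, G.H., Meurant, G.: Matrices, Moments and Quadrature with Applications. Princeton University Press (2010)

[7] György, A., Kocsis, L.: Efficient multi-start strategies for local search algorithms. *Journal of Artificial Intelligence Research* **41** (2011)

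[8] Hairer, E., Lubich, C., Wanner, G.: Geometric Numerical Integration, 2nd edn. Springer (2006)

[9] Heddes, M., Nunes, I., Givargis, T., Nicolau, A.: Approximating tensor network contraction with sketches. arXiv:2603.07387 (2026)

[10] Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer (1990)

[11] Jaiswal, P., Larson, J.: Multistart algorithm for identifying all optima of nonconvex stochastic functions. arXiv:2108.13504 (2021)

[12] Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)

[13] Komatsu, H.: Ultradifferentiability of solutions of ordinary differential equations. *Proceedings of the Japan Academy, Series A* **56** (1980)

[14] Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. arXiv:1805.01626 (2018)

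[15] Larson, J., Wild, S.M.: A batch, derivative-free algorithm for finding multiple local minima. *Optimization and Engineering* **17**(1), 205–228 (2016)

[16] Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113** (1999)

[17] Liaw, C., Mehta, A., Velegkas, G., Zhou, F.: Sketching language models for context attribution. arXiv:2611.17313 (2026)

[18] Moré, J.J., Wild, S.M.: Benchmarking derivative-free optimization algorithms. *SIAM Journal on Optimization* **20**(1), 172–191 (2009)

[19] Rinnooy Kan, A.H.G., Timmer, G.T.: Stochastic global optimization methods, part II: Multi level methods. *Mathematical Programming* **39**(1), 57–78 (1987)

[20] Ursem, R.K.: Multinational evolutionary algorithms. In: Congress on Evolutionary Computation (1999)

[21] Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026)
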